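\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Fast Carbon Aware Cloud Outsourcing:\\ A Constant Factor in Near-Linear Time and\\ Conditional Lower Bounds for Approximation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with release times, deadlines and precedence constraints run preemptively on one edge server under a time-varying carbon cost, and any job may instead be sent to an instantaneous cloud for a fee. Chen, Dabas, Khuller and Rivkin gave an FPTAS for this problem by reducing it to minimizing the weighted number of tardy jobs. They found that the underlying dynamic program does not scale, and asked for fast approximation algorithms. For integer data, we give a randomized constant-factor approximation that uses no extra speed. Its running time is linear up to factors polylogarithmic in the instance size and the largest number. In contrast, a fast FPTAS is unlikely, even for $n$ independent jobs with unit fees, zero carbon cost and polynomially bounded times. Let $\delta>0$. Under the Orthogonal Vectors hypothesis, no $(1+\eps)$-approximation runs in time $n^{2-\delta}2^{o(1/\eps)}$. Under the $k$-Clique hypothesis, none runs in time $n^{\omega-\delta}\poly(1/\eps)$, where $\omega$ is the matrix multiplication exponent. Under the combinatorial $k$-Clique hypothesis, no combinatorial one runs in time $n^{3-\delta}\poly(1/\eps)$. The same exponents apply to solving the classical problem $1|r_j,\mathrm{pmtn}|\sum U_j$ exactly, where the last one matches the published $O(n^3\log n)$ upper bound.
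\end{abstract}

\section{Introduction}

The carbon emitted by a computation depends on when and where it runs. An operator with a small edge server can delay a job until the grid is cleaner, or pay to have it executed in the cloud. These decisions interact, since every outsourced job frees clean time for other jobs. Chen, Dabas, Khuller and Rivkin~\cite{CDKR} showed that the combined problem reduces to a classical one: select jobs of minimum total weight to reject, so that the others can be scheduled preemptively inside their time windows. This gave them a fully polynomial-time approximation scheme (FPTAS) based on Lawler's dynamic program~\cite{Lawler}.

{\bf Why does the running time matter?} A schedule must be recomputed whenever the carbon forecast or the workload changes. The experiments in~\cite{CDKR} handle $10{,}000$ jobs when outsourcing is forbidden, but stop at $40$ jobs when it is allowed. That paper closes by asking for fast approximation algorithms for the rejection problem.

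{\bf The question, informally:} We ask what accuracy is possible in time close to that needed to read the input. The natural hope is an FPTAS whose running time is near-linear in the number of jobs, as for Knapsack. We show that such a scheme would refute standard hypotheses, while a constant factor is achievable. The obstacle is not the Knapsack structure that makes the problem NP-hard. It is already present when all fees are equal, a case that is solvable in polynomial time.

\subsection{Problem Definition and Notations}

We use the \emph{cloud-outsourcing problem} of~\cite{CDKR}. There are $n$ jobs, partially ordered by a directed acyclic graph $(J,E)$; we write $i\prec j$ if $i$ is an ancestor of $j$. Job $j$ has a size $p_j>0$, a window $[r_j,d_j]\subseteq[0,H]$ and a fee $\kappa_j\geq0$. A \emph{mixed schedule} handles each job in one of two ways. Either the job receives $p_j$ units of time inside its window on a single preemptive edge server, or it is executed in the cloud at one instant of its window, at cost $\kappa_j$. No job may start before its ancestors finish. Running the server at time $t$ costs $c(t)\geq0$ per unit of time, where $c$ has $T$ constant pieces. The minimum total cost is $\OPT_{\mathrm{cld}}$. All data are integers bounded by $U$, and $\tO(\cdot)$ hides factors polylogarithmic in $(n+T)U$.

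\begin{defn}[Penalty problem]
Each job has a size $p_j$, a window $[r_j,d_j]$ and a penalty $w_j\geq0$. A set $X\subseteq J$ of \emph{rejected} jobs is \emph{feasible} if the other jobs can be scheduled preemptively on one machine inside their windows. The minimum of $w(X)=\sum_{j\in X}w_j$ over feasible sets is $\OPT_{\mathrm{pen}}$.
\end{defn}

This is the problem $1|r_j,\mathrm{pmtn}|\sum w_jU_j$. It is the special case of cloud outsourcing with $c\equiv0$ and $E=\emptyset$. For an interval $I$, let $J(I)$ be the set of jobs whose windows lie in $I$, and define the \emph{overload}
\[
F_X(I)=p\bigl(J(I)\setminus X\bigr)-|I|,
\]
where $p(\cdot)$ is total size. A set $X$ is feasible if and only if $F_X(I)\leq0$ for every $I$. It suffices to check the intervals that run from a release time to a deadline, and for feasible $X$ the earliest-deadline-first rule (EDF) finds a schedule~\cite{Horn}. EDF takes $O(n\log n)$ time.

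Our lower bounds use two hypotheses, which we take to cover randomized algorithms.
\begin{enumerate}
\item The \emph{Orthogonal Vectors (OV) problem} asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The \emph{OV hypothesis} says that for every $\delta>0$ there is a constant $C$ such that the case $d=C\log N$ cannot be solved in time $O(N^{2-\delta})$. It follows from the Strong Exponential Time Hypothesis (SETH)~\cite{Williams}.
\item The \emph{$k$-Clique hypothesis} says that for no fixed $k$ and $\delta>0$ can a $3k$-clique in a $\nu$-vertex graph be detected in time $O(\nu^{(\omega-\delta)k})$. Its \emph{combinatorial} version replaces $\omega$ by $3$ for algorithms that avoid fast matrix multiplication; see~\cite{ABV}. As usual, this class of algorithms is only informally defined.
\end{enumerate}

\subsection{Related Work}

Lawler~\cite{Lawler} solves the penalty problem in time $O(n^3W^2)$, where $W$ is the total penalty. Pruhs and Woeginger~\cite{PW} turn this into the FPTAS used in~\cite{CDKR}. For unit penalties, Baptiste~\cite{Baptiste} improved Lawler's $O(n^5)$ bound to $O(n^4)$, and Vakhania~\cite{Vakhania} gave a combinatorial $O(n^3\log n)$ algorithm. We know of no earlier superlinear conditional lower bound for unit penalties. Lower bounds for the weighted problem, such as~\cite{ABHS}, come from Subset Sum and concern the dependence on large numbers.

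Bansal and Pruhs~\cite{BP} view preemptive scheduling as capacitated geometric covering, strengthened by the knapsack-cover inequalities of Carr et al.~\cite{CFLP}. Chakrabarty et al.~\cite{CGK} reduce capacitated covering to uncapacitated problems with priorities and multiplicities. Geometric problems of this kind can be rounded by Varadarajan's quasi-uniform sampling~\cite{Var,CGKS,BPmulti}. Our algorithm follows this route, and its contribution is the running time. The covering program here can have $\Theta(n^2)$ rows and $\Theta(n^3)$ nonzeros, so it cannot be written down. Chekuri and Quanrud~\cite{CQ} obtain logarithmic ratios for general covering programs in time near-linear in the number of nonzeros. Agarwal and Pan~\cite{AP} and Chan and He~\cite{CH} give near-linear algorithms for geometric covering without capacities. We borrow doubling in rounds from~\cite{AP}, correlated random updates from Koufogiannakis and Young~\cite{KY}, and bit-by-bit rounding from discrepancy theory~\cite{LSV}.

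Our clique reduction splits a clique into three parts, as in~\cite{NP}. It compares the parts in a nested pattern, as Abboud, Backurs and Vassilevska Williams~\cite{ABV} do for context-free parsing. The hard instances resemble capacitated interval stabbing~\cite{Even}.

\subsection{Key Results}

We first show that a constant factor is possible in near-linear time.

\begin{thm}\label{thm:alg}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given a feasible cloud-outsourcing instance with integer data, it runs in time $\tO(n+T+|E|)$ and returns a feasible mixed schedule. With probability at least $1-1/n$, the cost is at most $C\cdot\OPT_{\mathrm{cld}}$.
\end{thm}

The constant is large and we have not optimized it. Our main result is that this guarantee cannot be upgraded to an equally fast FPTAS without a breakthrough for cliques and orthogonal vectors.

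\begin{thm}\label{thm:hard}
Consider penalty instances with unit penalties and integer times bounded by a polynomial in $n$. Suppose that an algorithm computes a $(1+\eps)$-approximation of $\OPT_{\mathrm{pen}}$ on these instances, for any given $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that it runs in time $O(n^{\alpha}\eps^{-\beta})$ for constants $\alpha\geq1$ and $\beta\geq0$. Then for every fixed $k$, the maximum weight of a $3k$-clique in a $\nu$-vertex graph with polynomially bounded integer edge weights can be computed in time $\nu^{\alpha k+\alpha+\beta}\log^{O(1)}\nu$, by a combinatorial reduction. Hence $\alpha\geq\omega$ under the $k$-Clique hypothesis, and $\alpha\geq3$ for combinatorial algorithms under its combinatorial version.
\item[(b)] Suppose that it runs in time $n^{2-\delta}2^{o(1/\eps)}$ for some $\delta>0$. Then the OV hypothesis and SETH are false.
\end{enumerate}
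\end{thm}

The theorem applies to cloud outsourcing, which contains these instances. With $\beta=0$ it also applies to exact algorithms for $1|r_j,\mathrm{pmtn}|\sum U_j$. Under the combinatorial hypothesis, the exponent in~\cite{Vakhania} is therefore optimal among combinatorial algorithms. We do not claim a cubic bound for all algorithms: Alman and Vassilevska Williams~\cite{AV} recently showed that weighted cliques can be found polynomially faster than by exhaustive search. The theorem also does not exclude near-linear time for each fixed $\eps$.

The main difficulty in the proof is that all penalties are equal, so a schedule may spend a rejection anywhere. We store a value in the positions of the idle periods left by rejected jobs, and one extra rejection could be used to corrupt that value. Our gadget offers a \emph{key} job that spans two such periods. Rejecting a key frees more time than any other rejection, and it lets the schedule read the stored value without changing it.

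\subsection{Organization of the paper}
Section~\ref{sec:alg} presents the near-linear algorithm. Section~\ref{sec:hard} proves the lower bounds and can be read independently. Section~\ref{sec:concl} lists what remains open.

\section{Near-linear time approximation with cloud outsourcing}\label{sec:alg}

We pass to the penalty problem, compute a fractional solution by sweeping over the deadlines, and round it.

\subsection{Reduction to the penalty variant}

Chen et al.~\cite[Section 3]{CDKR} use the following construction. Job $j$ receives the penalty $\kappa_j$ and the effective window $[r'_j,d'_j]$, where $r'_j=\max_{i\preceq j}r_i$ and $d'_j=\min_{i\succeq j}d_i$. In a feasible instance $r'_j\leq d'_j$. The horizon is cut into atomic intervals at all release times, deadlines and breakpoints of $c$. An atomic interval of length $\ell$ is the window of $O(\log(\ell+1))$ dummy jobs. Their sizes total $\ell$ and have subset sums $0,1,\ldots,\ell$. The penalty of a dummy job is its size times the carbon cost of its interval. Chen et al.\ prove that $\OPT_{\mathrm{pen}}=\OPT_{\mathrm{cld}}$.

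The new instance has $\tO(n+T)$ jobs and takes $\tO(n+T+|E|)$ time to build. We need the way back to be equally fast.

\begin{lem}\label{lem:back}
A feasible set $X$ can be converted in time $\tO(n+T+|E|)$ into a feasible mixed schedule of cost at most $w(X)$.
\end{lem}

\begin{proof}
Run EDF on the accepted jobs, breaking ties by a fixed linear order that extends $\prec$, and then erase the dummy jobs. If $i\prec j$ are both accepted, then $i$ is released no later than $j$ and has higher priority. So $i$ finishes before $j$ starts. In each atomic interval, the original jobs use no more time than the total size of the rejected dummy jobs. The carbon cost is therefore at most the penalty of the rejected dummy jobs.

Treat the rejected original jobs in topological order. Execute $j$ in the cloud at the maximum of $r'_j$ and the completion times of its immediate predecessors. By induction, this is the maximum of $r'_j$ and the completion times of its accepted ancestors. It is therefore at most $d'_j$, and at most the start time of every accepted descendant.
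\end{proof}

For the rest of this section we work with a penalty instance, and $n$ is an upper bound on its number of jobs that exceeds a large constant. We reject all jobs of zero penalty at the outset, so $w_j\geq1$.

\subsection{Computing a fractional solution}

Fix a constant $\Gamma\geq2$, chosen later, and a guess $B$ for the optimum. Call a job \emph{eligible} if $w_j\leq B$. Let $L=\lceil\log_2n\rceil$. We maintain a vector $x\in[0,1]^J$, starting from $x_j=2^{-L}$ for eligible jobs and $x_j=0$ for the others. At all times $X$ denotes the set $\{j:x_j=1\}$.

A \emph{scale} is a power of two between $1$ and $p(J)$. For a scale $\Delta$ and an interval $I$ from a release time to a deadline, put
\[
\cov_\Delta(I)=\sum_{j\in J(I)\setminus X}\min(p_j,\Delta)\,x_j .
\]
The pair $(I,\Delta)$ is \emph{violated} if $F_X(I)\geq\Delta$ and $\cov_\Delta(I)<\Gamma\Delta$.

A \emph{step} on a violated pair acts on the eligible jobs of $J(I)\setminus X$, and aborts if there are none. For these jobs let $a_j=\min(p_j,\Delta)/\Delta$, and let $\lambda=\min_j w_j/a_j$. Draw one uniform number $\xi\in(0,1]$, generating its bits as needed, and double every $x_j$ with $\lambda a_j/w_j\geq\xi$. Each $x_j$ is doubled with probability $\lambda a_j/w_j$, and at least one is doubled. Nonzero coordinates are powers of two, so they never exceed $1$.

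\medskip
\noindent\textbf{Algorithm:} Sweep over the deadlines $b$ in increasing order. At $b$, perform steps until no violated pair has an interval ending at $b$. Whenever a step makes $w\cdot x>4\Gamma B$, halve all coordinates of $x$ and restart the sweep. Abort when the number of halvings reaches $4(L+1)$. Return $x$ when a sweep is completed.

\begin{lem}\label{lem:frac}
The algorithm runs in time $\tO(n)$. If $B\geq\OPT_{\mathrm{pen}}$, it returns a vector with probability at least $3/4$. A returned vector satisfies $w\cdot x\leq4\Gamma B$, and its coordinates are multiples of $2^{-(5L+4)}$. Moreover, for every interval $I$ from a release time to a deadline with $F_X(I)>0$, there is a scale $\Delta$ such that
\begin{equation}\label{eq:frac}
F_X(I)\leq2\Delta\qquad\text{and}\qquad\cov_\Delta(I)\geq(\Gamma-2)\Delta.
\end{equation}
\end{lem}

\begin{proof}
\emph{Running time.} A nonzero coordinate starts at $2^{-L}$, stays at most $1$, and is halved at most $4L+4$ times. So it is a multiple of $2^{-(5L+4)}$ and is doubled at most $5L+4$ times. There are thus $O(n\log n)$ doublings and steps in total, and $O(\log n)$ sweeps.

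At deadline $b$, call $j$ \emph{active} if $d_j\leq b$ and $j\notin X$. Order the jobs by release time. Then $J([a,b])\setminus X$ consists of the active jobs in a suffix of this order. We keep the following segment trees.
\begin{itemize}
\item One tree stores $F_X([a,b])+b$ for each release time $a$. This value is $a$ plus the total size of the active jobs released at or after $a$. The tree supports adding to a prefix and finding the maximum in a range.
\item For each scale $\Delta$, one tree gives suffix sums of $\min(p_j,\Delta)x_j$ over active jobs.
\item For each scale $\Delta$, one tree gives range maxima of $\min(p_j,\Delta)/w_j$ over active eligible jobs.
\end{itemize}
The value $\cov_\Delta([a,b])$ is nonincreasing in $a$. For each scale, binary search finds the first release time at which it is below $\Gamma\Delta$. A maximum query over the release times from there up to $b$ then finds a violated pair, if one exists. The third kind of tree gives $\lambda$ and lists the jobs to be doubled in $O(\log n)$ time each. Activating a job or doubling a coordinate causes $O(1)$ updates per scale. The trees are rebuilt for each sweep. The total time is $\tO(n)$.

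\emph{Success probability.} Let $X^*$ be optimal and $B\geq w(X^*)$, so all jobs of $X^*$ are eligible. For a violated pair, the jobs of $X^*$ in $J(I)\setminus X$ have total size at least $F_X(I)\geq\Delta$. Their values $a_j$ therefore sum to at least $1$. In particular, no step aborts. Let $h$ be the number of halvings so far, and set
\[
\Psi=w\cdot x+\Gamma\sum_{j\in X^*}w_j\log_2(1/x_j)+\Gamma Bh .
\]
In a step, the expected increase of the first term is $\lambda\sum_ja_jx_j<\lambda\Gamma$. The expected decrease of the second term is at least $\lambda\Gamma$. In a halving, the first term falls by more than $2\Gamma B$, and each of the other two rises by at most $\Gamma B$. Thus $\Psi$ is a supermartingale, and it runs for a bounded number of steps. Initially $\Psi\leq B+\Gamma BL$, and always $\Psi\geq\Gamma Bh$. Hence the final value of $h$ has expectation at most $L+1$. By Markov's inequality, the algorithm aborts with probability at most $1/4$.

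\emph{The returned vector.} The bound on $w\cdot x$ is enforced by the algorithm. Let $I=[a,b]$ have $F_X(I)>0$. Consider the moment at which the last sweep left $b$, and let $X'$ be the set $X$ at that moment. Coordinates only grow afterwards, so $X'\subseteq X$. Choose the scale with $\Delta\leq F_{X'}(I)<2\Delta$. Then $F_X(I)<2\Delta$, and at that moment $\cov_\Delta(I)\geq\Gamma\Delta$. The jobs of $J(I)$ in $X\setminus X'$ have total size $F_{X'}(I)-F_X(I)<2\Delta$. Losing their terms lowers $\cov_\Delta(I)$ by less than $2\Delta$, which gives~\eqref{eq:frac}.
\end{proof}

\subsection{Rounding without listing the constraints}

Break ties to obtain strict orders of the jobs by release time and by deadline. A \emph{range} is the intersection of a suffix of the first order, a prefix of the second, and a set $\{j:p_j\geq2^i\}$. In particular, every set $\{j\in J(I):p_j\geq2^i\}$ is a range. A \emph{trace} on $V\subseteq J$ is the intersection of $V$ with a range.

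\begin{lem}\label{lem:traces}
For each $m\geq1$, there are at most $2m|V|$ traces on $V$ with exactly $m$ jobs. The traces with at most $m$ jobs can be listed in time $\tO(|V|\poly(m))$.
\end{lem}

\begin{proof}
Insert the jobs of $V$ in order of decreasing size. Call a nonempty set $S$ of inserted jobs \emph{closed} if it contains every inserted job that is released no earlier than the first release in $S$ and is due no later than the last deadline in $S$. Every nonempty trace is closed at some moment. A set that is ever closed is closed just after its last member is inserted. Once it stops being closed, it never becomes closed again.

Let $n_m$ count the $m$-sets that are ever closed, so $n_1\leq|V|$. Let $S$ be such a set and let $j$ be its last inserted member. If $j$ has the first release in $S$, then $S$ consists of the $m$ earliest-due jobs among the inserted jobs released no earlier than $j$. So $j$ determines $S$. Symmetrically, $j$ determines $S$ if it has the last deadline in $S$. Otherwise $S\setminus\{j\}$ was closed, and the insertion of $j$ is what ends this. Then $S\setminus\{j\}$ determines $S$. Hence $n_m\leq2|V|+n_{m-1}$, which proves the bound.

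To list the traces, fix $i$ and scan the jobs of size at least $2^i$ by deadline. Keep a list of the $m$ latest-released jobs seen so far, latest first. The required traces are the prefixes of these lists. Repeat for each $i$ and remove duplicates by sorting.
\end{proof}

The next lemma is a form of quasi-uniform sampling~\cite{Var,CGKS,BPmulti} that treats ranges of all sizes at once.

\begin{lem}\label{lem:half}
For every $\eta\in(0,1/4]$ there is a number $m_0=O(\eta^{-3})$ such that the following holds. Given $V\subseteq J$, we can compute in time $\tO(n\poly(1/\eta))$ a random set $V'\subseteq V$ that contains each job with probability at most $1/2+2\eta$. With probability at least $1-n^{-2}$, every range $R$ satisfies
\[
2|V'\cap R|\geq|V\cap R|-m_0 .
\]
\end{lem}

\begin{proof}
Choose a positive integer $m_0=O(\eta^{-3})$ with $\sum_{m\geq m_0}8m^4e^{-2\eta^2m}\leq\eta$, and let $m_1=\lceil3\eta^{-2}\ln n\rceil$. Call a trace \emph{small} if it has at most $m_1$ jobs.

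Set $V_1=V$. Given a nonempty $V_i$, let the \emph{load} of $j\in V_i$ be the sum of $|S|^{-4}$ over the small traces $S$ on $V_i$ that contain $j$. By Lemma~\ref{lem:traces}, the total load is at most $\sum_m2m|V_i|\cdot m\cdot m^{-4}<4|V_i|$. Let $V_{i+1}$ consist of the jobs of load greater than $8$. Then $|V_{i+1}|\leq|V_i|/2$, so we reach the empty set after $O(\log n)$ rounds. A job of $V_i\setminus V_{i+1}$ lies in at most $8m^4$ small traces on $V_i$ with $m$ jobs.

Sample each job of $V$ independently with probability $1/2+\eta$. Call a trace \emph{bad} if it has at least $m_0$ jobs and fewer than half of them are sampled. By Hoeffding's inequality, a trace with $m$ jobs is bad with probability at most $e^{-2\eta^2m}$. Let $V'$ contain the sampled jobs and, for each $i$, every job of $V_i\setminus V_{i+1}$ that lies in a small bad trace on $V_i$. By the choice of $m_0$, the second rule applies to a given job with probability at most $\eta$. Lemma~\ref{lem:traces} gives the running time.

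There are at most $4n^3$ nonempty traces on the sets $V_i$ altogether. A trace that is not small is bad with probability at most $n^{-6}$. So with probability at least $1-n^{-2}$, all bad traces are small. Assume this, fix a range $R$, and let $i$ be the first index for which $V_i\cap R$ is not bad. Every job of $(V\setminus V_i)\cap R$ belongs to $V'$ by the second rule. The set $V_i\cap R$ either has fewer than $m_0$ jobs or has at least half of its jobs sampled. The inequality follows.
\end{proof}

\begin{lem}\label{lem:round}
There is an absolute constant $\gamma$ such that the following holds. Let the coordinates of $y\in[0,1]^J$ be multiples of $2^{-s}$, where $s=O(\log n)$. In time $\tO(n)$ we can compute a random set $Y$ with $\Pr[j\in Y]\leq4y_j$ for all $j$. With probability at least $1-s/n^2$, every range $R$ satisfies $|Y\cap R|\geq y(R)-\gamma$.
\end{lem}

\begin{proof}
For $t=s,s-1,\ldots,1$, let $V$ be the set of jobs for which $2^ty_j$ is odd. Apply Lemma~\ref{lem:half} with $\eta=1/(4t^2)$. Add $2^{-t}$ to $y_j$ for $j\in V'$, and subtract $2^{-t}$ for $j\in V\setminus V'$. All coordinates are now multiples of $2^{-(t-1)}$ in $[0,1]$. The final vector is the indicator of a set $Y$.

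If round $t$ succeeds, it lowers $y(R)$ by at most $2^{-t}m_0=O(2^{-t}t^6)$. These losses sum to at most an absolute constant $\gamma$. For $j\in V$, the expected increase of $y_j$ in round $t$ is at most $4\eta2^{-t}\leq y_j/t^2$. So the expectation of each coordinate grows in total by a factor of at most $\prod_{t\geq1}(1+t^{-2})=\sinh(\pi)/\pi<4$.
\end{proof}

\subsection{Proof of correctness}

Set $\Gamma=2\gamma+6$ and suppose that $B\geq\OPT_{\mathrm{pen}}$. Compute $x$ and $X$ by Lemma~\ref{lem:frac}. Let $y$ equal $x$ outside $X$ and $0$ on $X$, and round $y$ to a set $Y$ by Lemma~\ref{lem:round}. Note that $Y$ is disjoint from $X$. We claim that $X\cup Y$ is feasible if both procedures succeed.

Let $I$ be an interval from a release time to a deadline with $F_X(I)>0$, and take $\Delta$ from~\eqref{eq:frac}. Let $\bar p_j$ be $p_j$ rounded down to a power of two. Each set $R_z=\{j\in J(I):\bar p_j\geq z\}$ is a range, so
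\begin{align*}
p(Y\cap J(I))&\geq\int_0^\Delta|Y\cap R_z|\,dz
\geq\sum_{j\in J(I)}\min(\bar p_j,\Delta)\,y_j-\gamma\Delta\\
&\geq\tfrac12\cov_\Delta(I)-\gamma\Delta\geq2\Delta\geq F_X(I).
\end{align*}
This proves the claim.

Given $x$, the expected penalty of $X\cup Y$ is at most $4\,w\cdot x\leq16\Gamma B$. It exceeds $64\Gamma B$ with probability at most $1/4$. One trial therefore gives a feasible set of penalty at most $64\Gamma B$ with probability at least $1/2-s/n^2\geq1/3$.

First use EDF to test whether $\OPT_{\mathrm{pen}}=0$. If not, run $O(\log n)$ trials for every power of two $B$ between $1$ and $2w(J)$. Check each result with EDF and keep the cheapest feasible one, using $J$ itself if there is none. One guess satisfies $\OPT_{\mathrm{pen}}\leq B<2\OPT_{\mathrm{pen}}$. So with probability at least $1-1/n$, the penalty is at most $128\Gamma\cdot\OPT_{\mathrm{pen}}$. Together with Lemma~\ref{lem:back}, this proves Theorem~\ref{thm:alg}.

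\section{Hardness for fast approximation schemes}\label{sec:hard}

Both parts of Theorem~\ref{thm:hard} pass through one intermediate problem. We write $[N]=\{1,\ldots,N\}$.

\begin{defn}[Nested Max-Sum]
An instance consists of
\begin{itemize}
\item tables $u_1,\ldots,u_{2K}:[N]\to\{0,\ldots,M\}$, where $N\geq2$;
\item a partition of the indices $1,\ldots,2K$ into $m$ \emph{blocks} of consecutive indices;
\item a partition of the indices into $K$ \emph{pairs} that do not cross, meaning that no two pairs $\{g,h\}$ and $\{g',h'\}$ satisfy $g<g'<h<h'$;
\item a threshold $\tau\in[KM]$.
\end{itemize}
An \emph{assignment} is a sequence $x_1,\ldots,x_{2K}\in[N]$ that is constant on each block. Its \emph{value} is
\[
\sum_{\text{pairs }\{g,h\}}\max\bigl(u_g(x_g),u_h(x_h)\bigr).
\]
The question is whether some assignment has value at least $\tau$.
\end{defn}

\begin{lem}\label{lem:main}
From a Nested Max-Sum instance we can construct, with $O(KN)$ arithmetic operations, a penalty instance with $\Theta(KN)$ jobs, unit penalties and integer times bounded by $\poly(K,N,M)$. It satisfies $\OPT_{\mathrm{pen}}\leq9K$ if and only if some assignment has value at least $\tau$.
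\end{lem}

The number of rejections does not depend on $N$. This is why the lemma applies to approximation algorithms.

\subsection{Reduction to the penalty variant}

A pair $\pi=\{g,h\}$ with $g<h$ \emph{encloses} the indices $g,\ldots,h$. Since pairs do not cross, $\pi$ encloses both or neither of the indices of any pair. Let $\dep(g)\in[K]$ be the number of pairs that enclose $g$. Define
\[
q=N+1+N(2N+3),\qquad \mu=2KM+N+2,\qquad Q_g=Q+\mu\bigl(K+1-\dep(g)\bigr),
\]
where $Q$ is a large integer fixed below. The two indices of a pair $\pi$ have the same depth, so we also write $\dep(\pi)$ and $Q_\pi$.

\medskip
\noindent\textbf{Tiles:} The horizon consists of $2K$ consecutive \emph{gadgets}, one for each index. Gadget $g$ consists of four consecutive \emph{zones} $Z_{g,1},\ldots,Z_{g,4}$, and each zone consists of $N$ consecutive \emph{cells}. A \emph{tile} is a job whose size equals the length of its window. In the first three zones, each cell is the window of one tile. In the fourth zone, each cell consists of a \emph{plain} tile followed by a \emph{bonus} tile. The tiles fill the horizon exactly, so their sizes determine all lengths. Below, $\mathbf 1[\cdot]$ is an indicator.
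\begin{center}
\begin{tabular}{ll}
\toprule
tile in cell $x$ of & size\\
\midrule
$Z_{g,1}$ & $q+(N-x)\mu\cdot\mathbf 1[g\text{ is first in its block}]$\\
$Z_{g,2}$ and $Z_{g,3}$ & $Q_g+N+1$\\
$Z_{g,4}$, plain & $q+x\mu\cdot\mathbf 1[g\text{ is last in its block}]$\\
$Z_{g,4}$, bonus & $q+x\mu\cdot\mathbf 1[g\text{ is last in its block}]+u_g(x)$\\
\bottomrule
\end{tabular}
\end{center}
The window of a rejected tile is called a \emph{hole}. Jobs other than tiles can run only in holes.

\medskip
\noindent\textbf{Other jobs:} There are six further kinds of jobs.
\begin{enumerate}
\item Each zone is the window of two \emph{guards} of size $1$.
\item For every two consecutive zones $Z,Z'$ in the same block and every $x\in[N-1]$, there is a \emph{link} of size $1$. Its window runs from the end of cell $x$ of $Z$ to the end of cell $x$ of $Z'$.
\item Gadget $g$ has a \emph{key} of size $2Q_g$ with window $Z_{g,2}\cup Z_{g,3}$.
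\item For every gadget $g$ and every $x\in[N]$, there is a \emph{test} of size $2N+3$. Its window runs from the end of cell $x$ of $Z_{g,1}$ to the end of the plain tile in cell $x$ of $Z_{g,4}$.
\item Each pair $\pi$ has two \emph{pair jobs} of size $Q$. Their window $I_\pi$ is the union of the gadgets that $\pi$ encloses.
\item One \emph{collector} has the whole horizon as its window. Its size is chosen so that the jobs other than tiles have total size
\[
\Theta=4Kq+\sum_{g}2(Q_g+N+1)+\sum_{\pi}2Q_\pi+mN\mu+\tau .
\]
\end{enumerate}

In the intended solution each zone has one hole, and the cell of that hole stores the value assigned to the block. The guards force these holes to exist, and the links copy the value from zone to zone. The tests allow a bonus hole only in a gadget whose key is rejected. The pair jobs spread the rejected keys so that each pair has one. The collector compares the total bonus with $\tau$.

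We check that the collector is well defined. Guards and links have total size at most $8K(N+1)$, and tests have total size $2KN(2N+3)$. Together this is at most $4Kq+4K(N+1)$. Keys and pair jobs have total size $\sum_g2Q_g+2KQ$. So the collector has positive size, and $Q$ cancels from that size.

Every size now has the form $\sigma Q+\rho$, where $\rho\geq0$ does not depend on $Q$. We call $\sigma$ the \emph{rank} of the job. Keys have rank $2$. Pair jobs and the tiles of second and third zones have rank $1$. All other jobs have rank $0$. Let $\rho_{\max}$ be the largest $\rho$, and fix
\[
Q=9K\rho_{\max}+1 .
\]
The instance has $\Theta(KN)$ jobs, and all numbers are polynomial in $K$, $N$ and $M$.

\subsection{Proof of correctness}

Call a set $X$ \emph{regular} if it consists of one tile from each of the $8K$ zones, together with $K$ keys. For a regular set we define three integers.
\begin{itemize}
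\item $\operatorname{bonus}(X)$ is the sum of the terms $u_g(x)$ over the bonus tiles in $X$.
\item $\operatorname{drift}(X)$ is the sum, over all blocks, of the cell number of the block's first hole minus the cell number of its last hole.
\item $\operatorname{excess}(X)$ is the sum of $\dep(g)$ over the gadgets $g$ whose keys are in $X$, minus $\sum_\pi\dep(\pi)$.
\end{itemize}
Adding up the sizes gives
\begin{equation}\label{eq:size}
p(X)-\Theta=\operatorname{bonus}(X)-\tau-\mu\operatorname{drift}(X)-2\mu\operatorname{excess}(X).
\end{equation}
Since the tiles fill the horizon, the overload of the whole horizon is $\Theta-p(X)$ for every set $X$.

\begin{lem}\label{lem:yes}
If some assignment has value at least $\tau$, then $\OPT_{\mathrm{pen}}\leq9K$.
\end{lem}

\begin{proof}
In each pair, choose one index that attains the maximum and call it the \emph{winner}. Reject the keys of the winners. In every zone of gadget $g$, reject a tile of cell $x_g$. In the fourth zone, take the bonus tile if $g$ is a winner and the plain tile otherwise. The resulting set $X$ is regular. Its drift and excess are zero, and its bonus is the value of the assignment. So $p(X)\geq\Theta$ by~\eqref{eq:size}.

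Run each accepted tile in its window, and place the other accepted jobs in holes as follows.

\emph{Guards and links.} A guard uses the hole of its zone. Consider link $x$ between $Z$ and $Z'$, in a block that is assigned $x^*$. It uses the hole of $Z$ if $x<x^*$, and the hole of $Z'$ otherwise. Each hole receives at most $2+(x^*-1)+(N-x^*)=N+1$ units.

\emph{Tests.} Test $x$ of gadget $g$ uses the hole of $Z_{g,1}$ if $x<x_g$. It uses the hole of $Z_{g,4}$ if $x>x_g$, or if $x=x_g$ and $g$ is not a winner. These holes have length at least $q$, so everything placed in them fits. Only test $x_g$ of each winner $g$ remains.

\emph{Keys and pair jobs.} The holes of $Z_{g,2}$ and $Z_{g,3}$ together have at least $2Q_g$ units left. If $g$ is not a winner, they take its key. If $g$ is a winner, they take its remaining test and the two pair jobs of its pair. These fit because $2Q_g\geq2Q+2\mu\geq2Q+2N+3$.

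Each of these jobs runs inside its window. The collector may use any remaining time, and enough remains because $p(X)\geq\Theta$.
\end{proof}

\begin{lem}\label{lem:no}
If $\OPT_{\mathrm{pen}}\leq9K$, then some assignment has value at least $\tau$.
\end{lem}

\begin{proof}
Let $X$ be feasible with $|X|\leq9K$. Then $p(X)\geq\Theta\geq6KQ$. By the choice of $Q$, the terms $\rho$ of the jobs in $X$ sum to less than $Q$.

\emph{Step 1: $X$ is regular.} The ranks of the jobs in $X$ must sum to at least $6K$. The jobs whose windows lie inside a single zone are its tiles and its two guards, and they overload it by $2$. So $X$ contains such a job for each of the $8K$ zones. Select one per zone. The selected jobs have total rank at most $4K$. At most $K$ jobs of $X$ remain, and they must supply rank at least $2K$. Hence they are exactly $K$ keys. Each zone therefore loses exactly one job. This job is a tile, because rejecting one guard leaves an overload of $1$.

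\emph{Step 2: the drift is nonnegative.} Let consecutive zones $Z,Z'$ of a block have their holes in cells $x$ and $x'$. If $x'>x$, then $x\leq N-1$ and the window of link $x$ is filled by accepted tiles, which is impossible. So the cell numbers are nonincreasing along each block. Thus $\operatorname{drift}(X)\geq0$, with equality only if the cell numbers are constant on each block.

\emph{Step 3: the excess is nonnegative.} Let $n_\pi$ be the number of pairs enclosed by $\pi$, including $\pi$ itself. Let $k_\pi$ be the number of rejected keys in $I_\pi$. The interval $I_\pi$ consists of $2n_\pi$ gadgets. Besides the tiles that fill it, it contains $2n_\pi$ keys and $2n_\pi$ pair jobs, of total size at least $6n_\pi Q$. The rejected jobs inside it have total rank $4n_\pi+2k_\pi$, so their total size is less than $(4n_\pi+2k_\pi+1)Q$. Since $F_X(I_\pi)\leq0$, we get $k_\pi\geq n_\pi$. By double counting,
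\[
\operatorname{excess}(X)=\sum_\pi(k_\pi-n_\pi)\geq0 .
\]
Equality forces $k_\pi=n_\pi$ for all $\pi$. By induction from the innermost pairs, each pair then has exactly one rejected key.

\emph{Step 4: both are zero.} The left side of~\eqref{eq:size} is nonnegative, and $\operatorname{bonus}(X)\leq2KM<\mu$. Therefore the drift and the excess vanish, and $\operatorname{bonus}(X)\geq\tau$. The cells of the holes now define an assignment $x_1,\ldots,x_{2K}$, and each pair has exactly one rejected key.

\emph{Step 5: a bonus needs a rejected key.} Suppose that the hole of $Z_{g,4}$ is a bonus tile. Test $x_g$ is released when the hole of $Z_{g,1}$ ends, and it is due when the hole of $Z_{g,4}$ begins. It must therefore run in the holes of $Z_{g,2}$ and $Z_{g,3}$, which have total length $2Q_g+2N+2$. If the key of $g$ were accepted, it would need $2Q_g$ of these units, leaving too little for the test. So this key is rejected.

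By Steps 4 and 5, at most one index of each pair contributes to the bonus. The value of the assignment is therefore at least $\operatorname{bonus}(X)\geq\tau$.
\end{proof}

Lemmas~\ref{lem:yes} and~\ref{lem:no} prove Lemma~\ref{lem:main}.

\subsection{Encoding cliques and orthogonal vectors}

With $\eps=1/(10K)$ we have $(1+\eps)9K<9K+1$. So a $(1+\eps)$-approximation decides whether $\OPT_{\mathrm{pen}}\leq9K$, and by Lemma~\ref{lem:main} it decides Nested Max-Sum.

\medskip
\noindent\textbf{Cliques:} Take a graph on $[\nu]$, with $\nu\geq3k$ and integer edge weights in $[-W,W]$, where $W\geq1$. If $\{v,v'\}$ is an edge, let $a(v,v')$ be its weight plus $9k^2W+1$. Otherwise, and also when $v=v'$, let $a(v,v')=0$. The \emph{score} of a list of $3k$ vertices is the sum of $a$ over all $\binom{3k}2$ pairs of positions. A list that forms a $3k$-clique has score at least $\binom{3k}2(9k^2W+1-W)$, and every other list has a smaller score. So the maximum score reveals whether a $3k$-clique exists, and if so the maximum weight of one.

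Let $N=\binom\nu k$, and identify $[N]$ with the $k$-sets of vertices. Let $M=k^2(9k^2W+W+1)$. For $t\in[\nu]$ define the tables
\[
f_t(x)=\sum_{v\in x}a(v,t),\qquad e_t(x)=M\cdot\mathbf 1[t\notin x],\qquad s(x)=\sum_{\{v,v'\}\subseteq x}a(v,v').
\]
All entries lie between $0$ and $M$. For any two $k$-sets $x$ and $y$,
\begin{equation}\label{eq:cross}
\sum_{t=1}^\nu\max\bigl(f_t(x),e_t(y)\bigr)=(\nu-k)M+\sum_{v\in x}\sum_{t\in y}a(v,t).
\end{equation}
Use three blocks, each consisting of the tables
\[
e_\nu,\ldots,e_1,\ s,\ s,\ f_1,\ldots,f_\nu
\]
in this order. Pair the two copies of $s$ in each block. For each $t$, pair $f_t$ of block 1 with $e_t$ of block 2, $f_t$ of block 2 with $e_t$ of block 3, and $f_t$ of block 3 with $e_t$ of block 1. The first two families are nested around the two block boundaries, and the third is nested around everything else. So the pairs do not cross, and $K=3\nu+3$.

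By~\eqref{eq:cross}, assigning $x,y,z$ to the three blocks gives value $3(\nu-k)M$ plus the score of the list formed by $x$, $y$ and $z$. Binary search on $\tau$ finds the maximum score with $O(\log\nu)$ calls to the approximation algorithm; a randomized algorithm is repeated to reduce its error. Each call has $n=\Theta(\nu^{k+1})$ jobs, times polynomial in $n$, and $1/\eps=O(\nu)$. It therefore takes time $O(\nu^{\alpha k+\alpha+\beta})$.

If $\alpha<\omega$, a large enough $k$ makes this running time contradict the $k$-Clique hypothesis. The reduction only writes down the tables and the jobs, so the same argument applies to a combinatorial algorithm with $\alpha<3$. This proves part (a).

\medskip
\noindent\textbf{Orthogonal vectors:} Let the two lists be $A_1,\ldots,A_N$ and $B_1,\ldots,B_N$ in $\{0,1\}^d$. Use two blocks of $d$ tables each. For $t\in[d]$, set
\[
u_t(x)=1-A_x[t],\qquad u_{2d+1-t}(y)=1-B_y[t],
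\]
and pair $t$ with $2d+1-t$. These pairs do not cross. Assigning $x$ and $y$ to the two blocks gives value $d-\langle A_x,B_y\rangle$. So the threshold $\tau=d$ is met exactly when an orthogonal pair exists.

For $d=C\log N$ we have $n=\Theta(N\log N)$ and $1/\eps=10C\log N$. We may assume $\delta<1$. An algorithm with running time $n^{2-\delta}2^{o(1/\eps)}$ then solves OV in time $N^{2-\delta+o(1)}$ for every constant $C$. This proves part (b) and completes the proof of Theorem~\ref{thm:hard}.

\section{Conclusions}\label{sec:concl}

With integer data, cloud outsourcing from one edge server can be approximated within a constant factor in randomized near-linear time, for arbitrary precedence constraints and carbon costs. Under the OV hypothesis it has no FPTAS that is truly subquadratic in the number of jobs. Under the combinatorial $k$-Clique hypothesis it has no combinatorial FPTAS that is truly subcubic. So part of the poor scaling observed in~\cite{CDKR} is, in the worst case, likely to be inherent in the problem.

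Two questions remain. The first is whether every fixed $\eps$ admits a $(1+\eps)$-approximation in almost-linear time; under the OV hypothesis, its dependence on $1/\eps$ cannot be subexponential. The second is whether a small ratio can be achieved by a simple near-linear algorithm. Our algorithm has a large constant, and we have not evaluated it experimentally.

\begin{thebibliography}{99}\small

\bibitem{ABV} A.~Abboud, A.~Backurs, and V.~Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. \emph{SIAM J. Comput.}, 47, 2018.

\bibitem{ABHS} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. Scheduling lower bounds via AND Subset Sum. arXiv:2003.07113, 2020.

\bibitem{AP} P.~K. Agarwal and J.~Pan. Near-linear algorithms for geometric hitting sets and set covers. In \emph{SoCG}, 2014.

\bibitem{AV} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

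\bibitem{BPmulti} N.~Bansal and K.~Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In \emph{ESA}, 2012.

\bibitem{BP} N.~Bansal and K.~Pruhs. The geometry of scheduling. \emph{SIAM J. Comput.}, 43, 2014.

\bibitem{Baptiste} P.~Baptiste. An $O(n^4)$ algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. \emph{Oper. Res. Lett.}, 24, 1999.

\bibitem{CFLP} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.

\bibitem{CGK} D.~Chakrabarty, E.~Grant, and J.~K\"onemann. On column-restricted and priority covering integer programs. In \emph{IPCO}, 2010.

\bibitem{CGKS} T.~M. Chan, E.~Grant, J.~K\"onemann, and M.~Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In \emph{SODA}, 2012.

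\bibitem{CH} T.~M. Chan and Q.~He. Faster approximation algorithms for geometric set cover. In \emph{SoCG}, 2020.

\bibitem{CQ} C.~Chekuri and K.~Quanrud. On approximating (sparse) covering integer programs. In \emph{SODA}, 2019.

\bibitem{CDKR} C.~Chen, R.~Dabas, S.~Khuller, and E.~Rivkin. Pre-emptive carbon aware scheduling for edge workloads. arXiv:2610.29945, 2026.

\bibitem{Even} G.~Even, R.~Levi, D.~Rawitz, B.~Schieber, S.~Shahar, and M.~Sviridenko. Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. \emph{ACM Trans. Algorithms}, 4, 2008.

\bibitem{Horn} W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Res. Logist. Quart.}, 21, 1974.

\bibitem{KY} C.~Koufogiannakis and N.~E. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. \emph{Algorithmica}, 70, 2014.

\bibitem{Lawler} E.~L. Lawler. A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. \emph{Ann. Oper. Res.}, 26, 1990.

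\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.

\bibitem{NP} J.~Ne\v{s}et\v{r}il and S.~Poljak. On the complexity of the subgraph problem. \emph{Comment. Math. Univ. Carolin.}, 26, 1985.

\bibitem{PW} K.~Pruhs and G.~J. Woeginger. Approximation schemes for a class of subset selection problems. \emph{Theoret. Comput. Sci.}, 382, 2007.

\bibitem{Vakhania} N.~Vakhania. Scheduling jobs with release times preemptively on a single machine to minimize the number of late jobs. \emph{Oper. Res. Lett.}, 37, 2009.

\bibitem{Var} K.~Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In \emph{STOC}, 2010.

\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.

\end{thebibliography}

\end{document}
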